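# Dynamic off-the-grid Γ-convergence, one curve at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Γ-convergence theorem of Bertrand and Laville, which justifies discretising the trajectories in off-the-grid tracking of point sources. A density argument reduces a measure on curves to finitely many curves, and each curve to a $C^1$ one. It needs no push-forward, no measurable sampling map and no energy-decreasing approximation scheme. Polygonal and Bézier curves are then handled together, without estimating their energies. The proof also covers these two discretisations for the relaxed Reeds-Shepp metric, where the energy inequality used in the original argument fails.

**Key words.** Γ-convergence, dynamic off-the-grid method, measures on curves, Bézier curves, Reeds-Shepp metric.

## 1. Introduction and contributions

This note concerns the recovery of moving point sources from a sequence of images. In the off-the-grid approach of Bredies, Carioni, Fanzon and Romero [4], as reformulated by Duval and Tovey [7], the unknown is a measure on a space of curves. One minimises a data term plus the integral of a weight $w$ that penalises motion. An algorithm can only store curves with finitely many control points, so one needs to know that the restricted problems approach the original one.

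Bertrand and Laville [1] address this by Γ-convergence, and theirs is the only proof of the result that we know. It has two stages. Their abstract result [1, Theorem 4.2] pushes a measure forward by measurable approximation maps which never increase $w$. Then [1, Claim 4.5] checks this monotonicity by three separate computations, for polygonal, Bézier and piecewise geodesic curves.

Most of that work comes from approximating all curves simultaneously, with an exact inequality on $w$. The inequality is also fragile. For polygonal and Bézier curves it holds when the metric tensor is constant, but it fails for the Reeds-Shepp metric with parameters used in [1] (Appendix B).

We proceed in the opposite order, and make the measure finitely supported before discretising any curve. Each curve can then be treated on its own, and errors in $w$ only have to tend to zero. This allows us to smooth the curve before sampling it, after which there is nothing left to estimate.

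The tools are classical. Proving a limsup inequality on a class that is dense in energy is a standard device [3, Chapter 1]. The closest precedent for the reduction to Dirac masses is Mariani [9, Theorem 3.4], who obtains it for relative entropies from Jensen's inequality. We use a partition in its place and do not claim the principle as new. Replacing arcs by geodesics appears in [7, Lemma 3.3] and in [1].

### 1.1. Contributions

- We prove [1, Theorem 4.2] with its measurability and density hypotheses removed, and with its monotonicity hypothesis weakened to a condition that is also necessary.
- We deduce convergence of the three discretisations for position-dependent metrics, for both the kinetic energy and the length.

The push-forward argument for the abstract statement is itself only a few lines long, and ours is not shorter if that statement is taken alone. The simplification concerns the complete convergence result: the measurable maps and the scheme-by-scheme energy computations are no longer needed.

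### 1.2. Paper outline

Section 2 fixes the setting and Section 3 contains the proof. Appendix A recalls a standard formula for the energy of a curve. Appendix B gives the counterexample, which the proof does not use.

### 1.3. Notations

For a separable metric space $(\Gamma,d_\Gamma)$, let $\mathcal M^+(\Gamma)$ be the set of finite nonnegative Borel measures on $\Gamma$. It carries the narrow (weak-\*) topology, defined by bounded continuous test functions. By [2, Theorem 8.3.2], this topology is induced by the distance

$$
\rho(\sigma,\tau)=\sup\Big\{\int f\,\mathrm d(\sigma-\tau)\ :\ |f|\le 1,\ f\text{ is 1-Lipschitz}\Big\}.
$$

A *finite sum* is a measure $\sum_{k=1}^N a_k\delta_{\gamma_k}$ with $N\ge0$ and all $a_k>0$. We write $a_+=\max(a,0)$.

## 2. The dynamic off-the-grid setting in brief

### 2.1. An energy for measures on curves

The energy of [1, (2.2)] is $E=D+W$, where

$$
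D(\sigma)=\sum_{i=1}^T\big\|A_i\,e_{t_i\sharp}\sigma-b_{t_i}\big\|,
\qquad
W(\sigma)=\int_\Gamma w\,\mathrm d\sigma .
$$

A curve $\gamma=(h,\zeta)\in\Gamma$ has an amplitude $h$ and a position $\zeta$. The measure $e_{t\sharp}\sigma=\int h(t)\delta_{\zeta(t)}\,\mathrm d\sigma$ describes the sources at time $t$. The operators $A_i$ integrate it against finitely many bounded continuous kernels, and the $b_{t_i}$ are the data. We use only the following properties.

> **Standing assumptions.** The space $\Gamma$ is separable metric, $w:\Gamma\to[0,+\infty]$ is lower semicontinuous, and $D:\mathcal M^+(\Gamma)\to\mathbb R$ is continuous.

*Remark 2.1.* These are the conventions of [7, Sections 2–3], on which [1] relies. There the measures are nonnegative, amplitudes are normalised by $|h|\le1$, and uniform convergence implies convergence for $d_\Gamma$. Both the balanced and the unbalanced case are covered. The proof in [1] needs the same assumptions: it invokes lower semicontinuity and continuity, and integrates an inequality against $\sigma$.

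Given nonempty sets $P_n\subset\Gamma$, the discretised energy $E_n=E+\chi_{P_n}$ equals $E(\sigma)$ if $\sigma$ is concentrated on $P_n$, and $+\infty$ otherwise.

### 2.2. The Benamou-Brenier and Reeds-Shepp weights

The following concrete setting is used only in Section 3.3 and the appendices. Let $\mathcal X\subset\mathbb R^d$ be closed and convex, and let $M$ be either $\mathcal X$ or $\mathcal X\times\mathbb S^{d-1}$, with $d\ge2$ in the second case. Let $g$ be a continuous metric tensor on $M$, bounded below by a positive multiple of the standard one.

The main example is $\mathbb M_d=\mathbb R^d\times\mathbb S^{d-1}$ with the relaxed Reeds-Shepp metric [6]. At a point $(x,\nu)$ it reads

$$
\|(\dot x,\dot\nu)\|_g^2=|\dot x\cdot\nu|^2+\varepsilon^{-2}|\dot x\wedge\nu|^2+\xi^2|\dot\nu|^2,
\qquad 0<\varepsilon\le1,\quad \xi>0 .
$$

With its geodesic distance $d_g$, the space $M$ is a complete, locally compact length space. Any two points of such a space are joined by a shortest path [5, Theorem 2.5.23].

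We take $h\equiv1$ and $\Gamma=C([0,1],M)$ with the uniform distance. For $\alpha\ge0$, $\beta>0$ and $1\le p<\infty$, the weight is $w=\alpha+\beta K_p$, where

$$
K_p(\gamma)=\sup_{0=s_0<\dots<s_m=1}\ \sum_{k=0}^{m-1}\frac{d_g\big(\gamma(s_k),\gamma(s_{k+1})\big)^p}{(s_{k+1}-s_k)^{p-1}} .
\tag{2.1}
$$

As a supremum of continuous functions, $K_p$ is lower semicontinuous (compare [1, Appendix B]). On absolutely continuous curves it has the familiar form, recalled in Appendix A,

$$
K_p(\gamma)=\int_0^1\|\gamma'(t)\|_g^p\,\mathrm dt .
\tag{2.2}
$$

Thus $p=2$ gives the Benamou-Brenier weight of [1, Section 4], and $p=1$ gives the length, which appears in [1, (3.4)].

## 3. Γ-convergence of the discretisations by density

### 3.1. Recovery sequences

**Definition 3.1.** The energies $E_n$ *Γ-converge* to $E$ if, for every $\sigma\in\mathcal M^+(\Gamma)$:

- (Liminf inequality) $E(\sigma)\le\liminf_n E_n(\sigma_n)$ whenever $\sigma_n\to\sigma$;
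- (Limsup inequality) $\limsup_n E_n(\sigma_n)\le E(\sigma)$ for some sequence $\sigma_n\to\sigma$.

We shall use the second property both for curves and for measures. Let $(Y,d_Y)$ be a metric space, $F:Y\to[0,+\infty]$ and $Q_n\subset Y$. Call a point $y$ *recoverable for $(F,Q_n)$* if $F(y)<\infty$ and there are $y_n\in Q_n$, for $n$ large, such that

$$
y_n\to y,\qquad \limsup_n F(y_n)\le F(y).
$$

The next lemma is the usual diagonal argument.

**Lemma 3.2.** *Let $F(y)<\infty$. If recoverable points $y^j$ converge to $y$ and $\limsup_jF(y^j)\le F(y)$, then $y$ is recoverable.*

*Proof.* Put $q(z)=d_Y(y,z)+(F(z)-F(y))_+$. Then $y$ is recoverable exactly when $\inf_{Q_n}q\to0$. A sequence recovering $y^j$ shows that $\limsup_n\inf_{Q_n}q\le q(y^j)$, and $q(y^j)\to0$. ∎

### 3.2. From curves to measures

**Theorem 3.3.** *Under the standing assumptions, suppose that every curve of finite weight is recoverable for $(w,P_n)$. Then $E_n$ Γ-converges to $E$.*

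*Proof.* The nonnegative lower semicontinuous function $w$ is an increasing limit of bounded continuous functions $w_L\ge0$. Hence $W=\sup_L\int w_L$ is lower semicontinuous, and so is $E$. Since $E_n\ge E$, the liminf inequality follows.

For the limsup inequality we may assume $W(\sigma)<\infty$. Let $Q_n$ be the set of finite sums with atoms in $P_n$. As $D$ is continuous, it is enough to show that $\sigma$ is recoverable for $(W,Q_n)$. If $\sigma$ is a finite sum, this is immediate: recover each of its curves and keep the coefficients.

In general, fix $r>0$ and split $\Gamma$ into countably many Borel cells of diameter at most $r$. Keep finitely many cells $C_1,\dots,C_N$ of positive mass, so that the discarded mass is at most $r$. In each $C_k$, pick a curve $\gamma_k$ whose weight is at most the $\sigma$-average of $w$ over $C_k$. The finite sum $\sigma^r=\sum_k\sigma(C_k)\delta_{\gamma_k}$ satisfies

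$$
W(\sigma^r)\le W(\sigma),\qquad \rho(\sigma^r,\sigma)\le r\,\sigma(\Gamma)+r .
$$

Let $r\to0$ and apply Lemma 3.2. ∎

**Corollary 3.4** ([1, Theorem 4.2]). *Let $P^n:\mathbb R^{d\times k_n}\to\Gamma$ have image $P_n$. Suppose that maps $S_n:\Gamma\to\mathbb R^{d\times k_n}$ satisfy, for every $\gamma\in\Gamma$,*

$$
P^n(S_n(\gamma))\to\gamma\ \text{ uniformly},\qquad w\big(P^n(S_n(\gamma))\big)\le w(\gamma).
$$

*Then $E+\chi_{P_n}$ Γ-converges to $E$.*

*Proof.* The curves $P^n(S_n(\gamma))$ recover any $\gamma$ of finite weight. ∎

*Remark 3.5.* Neither $S_n$ nor $P^n$ has to be measurable. The recovery measures are finite sums, so the conclusion is unchanged if the constraint is read as $\operatorname{supp}\sigma\subset P_n$, or if only finite sums are allowed, as in the Frank-Wolfe algorithm.

*Remark 3.6.* The hypothesis of Theorem 3.3 is also necessary. Let $w(\gamma)<\infty$, and let $\sigma_n\to\delta_\gamma$ satisfy the limsup inequality. Then $\sigma_n$ is concentrated on $P_n$ for $n$ large, and $\limsup_nW(\sigma_n)\le w(\gamma)$. For every open ball $U$ centred at $\gamma$ we have $\sigma_n(U)\to1$, so

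$$
\limsup_n\ \inf_{P_n\cap U}w\ \le\ \limsup_n\frac{W(\sigma_n)}{\sigma_n(U)}\ \le\ w(\gamma).
$$

Since the radius is arbitrary, $\inf_{P_n}q\to0$ in the notation of Lemma 3.2, and $\gamma$ is recoverable.

### 3.3. Polygonal, Bézier and piecewise geodesic curves

We now work in the setting of Section 2.2. Polygonal and Bézier curves need linear coordinates, which we describe by a map $\pi:Z\to M$.

- If $M=\mathcal X$, then $Z=\mathcal X$ and $\pi$ is the identity.
- If $M=\mathcal X\times\mathbb S^1$, we use the angle as in [1]: $Z=\mathcal X\times\mathbb R$ and $\pi(x,\theta)=(x,(\cos\theta,\sin\theta))$.
- If $M=\mathcal X\times\mathbb S^{d-1}$ with $d\ge3$, we take $Z=\mathcal X\times(\mathbb R^d\setminus\{0\})$ and $\pi(x,v)=(x,v/|v|)$.

In each case, every Lipschitz curve in $M$ equals $\pi\circ z$ for a Lipschitz curve $z$ in $Z$.

**Definition 3.7.** The discrete curves of order $m$ are the following.

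- *Polygonal:* the curves $\pi\circ z$, where $z:[0,1]\to Z$ is affine on each interval $[k/m,(k+1)/m]$.
- *Bézier:* the curves $\pi\circ z$, where $z(t)=\sum_{k=0}^m\binom mk t^k(1-t)^{m-k}c_k$ has its control points $c_k$ and its values in $Z$.
- *Piecewise geodesic:* the curves which are constant-speed shortest paths on each interval $[k/m,(k+1)/m]$.

Write $B_mz$ for the Bézier polynomial with control points $c_k=z(k/m)$. We use Bernstein's theorem [8, Chapter 1]: for continuous $z$, $B_mz\to z$ uniformly.

**Claim 3.8.** *Let $P_n$ be any one of these families, of order $m_n\to\infty$. Then every curve of finite weight is recoverable for $(w,P_n)$. Consequently, $E_n$ Γ-converges to $E$.*

*Proof.*

*Piecewise geodesic curves.* Let $w(\gamma)<\infty$, and let $\gamma^m$ join the consecutive points $\gamma(k/m)$ by constant-speed shortest paths. By (2.2), $K_p(\gamma^m)$ is one of the sums in the supremum (2.1) defining $K_p(\gamma)$. If $\omega$ is the modulus of continuity of $\gamma$, we therefore have

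$$
w(\gamma^m)\le w(\gamma),\qquad d_\Gamma(\gamma^m,\gamma)\le2\omega(1/m)\to0 .
\tag{3.1}
$$

This settles the first case.

*Polygonal and Bézier curves.* The curves $\gamma^m$ are Lipschitz. By (3.1) and Lemma 3.2, it is thus enough to recover $\pi\circ z$ for Lipschitz $z$.

By (2.2), $w(\pi\circ z)$ is the integral of a continuous function of $(z,z')$. It therefore passes to the limit whenever the curves converge uniformly and their derivatives converge boundedly almost everywhere. The mollifications of $z$, extended by constants outside $[0,1]$, converge to $z$ in this sense. They eventually lie in $Z$, because $\mathcal X$ is closed and convex, and the condition $v\ne0$ survives small uniform perturbations. By Lemma 3.2 again, we may assume that $z$ is $C^1$.

Now take the control points $z(k/m)$. The resulting polygonal and Bézier curves converge uniformly to $z$, and eventually lie in $Z$ for the same reasons. It remains to see that their derivatives converge uniformly too.

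Away from the nodes, the derivative of the polygon at $t$ is the mean of $z'$ over an interval of length $1/m$ containing $t$. Such means converge uniformly to $z'$. For the Bézier curve, differentiation gives $(B_mz)'=B_{m-1}f_m$, where $f_m(t)$ is the mean of $z'$ over another such interval, $[t-t/m,\ t+(1-t)/m]$. Since $B_{m-1}$ does not increase the supremum norm,

$$
\|(B_mz)'-z'\|_\infty\le\|f_m-z'\|_\infty+\|B_{m-1}z'-z'\|_\infty\to0 .
$$

In both cases the curves and their weights converge, so $\pi\circ z$ is recoverable. Theorem 3.3 gives the last assertion. ∎

*Remark 3.9.* The orders $m_n$ need not divide one another, and enlarging the sets $P_n$ preserves the conclusion. On $\mathbb M_d$ with a smooth metric, the injectivity radius is bounded below along $\gamma$. For large $m$, the curve $\gamma^m$ is therefore the one written with $\operatorname{Exp}$ and $\operatorname{Log}$ in [1, Definition 4.4].

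## 4. Conclusion and outlook

The discretised energies Γ-converge exactly when each single curve of finite weight can be approximated together with its weight. For the Riemannian weights above, this only has to be checked on $C^1$ curves. Any other scheme that approximates such curves uniformly along with their velocities is therefore covered by the same proof.

Theorem 3.3 includes the unbalanced case, whereas Claim 3.8, like [1, Claim 4.5], concerns constant amplitudes. For a Wasserstein-Fisher-Rao weight, what remains to be checked is the recovery of one curve near the times where its amplitude vanishes.

## Appendix A. The two expressions of the energy of a curve

We recall the standard proof of (2.2). Let $\gamma$ be absolutely continuous. The bound $d_g(\gamma(a),\gamma(b))\le\int_a^b\|\gamma'\|_g$ and Hölder's inequality give $K_p(\gamma)\le\int_0^1\|\gamma'\|_g^p$.

Since $g$ is continuous and $\mathcal X$ is convex, in a chart we have $d_g(x,y)=(1+o(1))\|x-y\|_{g(x_0)}$ as $x,y\to x_0$. So if $\gamma$ is differentiable at $t$, then

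$$
\frac{d_g(\gamma(a),\gamma(b))}{b-a}\to\|\gamma'(t)\|_g
$$

as the interval $[a,b]\ni t$ shrinks to $t$. Fatou's lemma along the uniform partitions gives the reverse inequality.

Finally, for disjoint intervals $(a_i,b_i)$, Hölder's inequality gives

$$
\sum_i d_g(\gamma(a_i),\gamma(b_i))\le K_p(\gamma)^{1/p}\Big(\sum_i(b_i-a_i)\Big)^{1-1/p}.
$$

Hence, for $p>1$, $K_p$ is infinite on curves that are not absolutely continuous, in agreement with the usual convention.

## Appendix B. Sampling can increase the Reeds-Shepp energy

The polygonal and Bézier computations in [1, Claim 4.5] treat $\|\cdot\|_g$ as one fixed norm. The following example shows that their conclusion can fail when the norm depends on the point.

In $\mathbb M_2$, let $\gamma$ be given by $x(t)=(t,0)$ and $\theta(t)=t^2$. Sample it at the times $k/m$, and call $\tilde\gamma$ the resulting polygonal or Bézier curve. Both schemes reproduce $x$ and replace $\theta$ by $\theta+u$, where respectively

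$$
u(t)=\Big(t-\frac km\Big)\Big(\frac{k+1}m-t\Big)\ \text{ on }\Big[\frac km,\frac{k+1}m\Big],
\qquad\text{or}\qquad
u(t)=\frac{t(1-t)}m .
$$

In both cases $u\ge0$, $\int_0^1u>0$, $u(0)=u(1)=0$, $u(1-t)=u(t)$ and $\theta+u\le1$.

Since $\dot x=(1,0)$, the squared speed of $\gamma$ is $1+(\varepsilon^{-2}-1)\sin^2\theta+\xi^2\dot\theta^2$, and similarly for $\tilde\gamma$ with $\theta+u$. The inequality $\sin2s\ge s\sin2$ on $[0,1]$ and the symmetry of $u$ give

$$
\int_0^1\big(\sin^2(\theta+u)-\sin^2\theta\big)\ \ge\ \sin2\int_0^1t^2u\ \ge\ \frac{\sin2}4\int_0^1u .
$$

Integration by parts gives

$$
\int_0^1\big((\dot\theta+\dot u)^2-\dot\theta^2\big)\ \ge\ 2\int_0^1\dot\theta\,\dot u\ =\ -4\int_0^1u .
$$

Therefore

$$
K_2(\tilde\gamma)-K_2(\gamma)\ \ge\ \Big(\frac{\sin2}{4}\,(\varepsilon^{-2}-1)-4\xi^2\Big)\int_0^1u .
$$

The right-hand side is positive for every $m\ge1$ as soon as $\varepsilon^{-2}-1\ge18\xi^2$. This includes the values $\varepsilon=0.05$ and $\xi=1$ used in the experiments of [1]. For these parameters the two sampling maps do not satisfy the hypothesis of Corollary 3.4, while Claim 3.8 shows that the Γ-convergence announced in [1] still holds.
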